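\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\vals}{{\mathbf v}}
\newcommand{\evals}{\tilde{\mathbf v}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\X}{{\mathcal X}}
\DeclareMathOperator{\EFO}{EFO}
\DeclareMathOperator{\EF}{EF}
\DeclareMathOperator{\HSPE}{HSPE}

\begin{document}

\title{\Large The Hedged Sampling Profit Extraction Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an auction that is a $3.373$-approximation to the envy-free
benchmark $\EFO(\vals^{(2)})$ in every downward-closed permutation
environment with at least two agents. It is incentive compatible in
expectation over its own coins and the permutation. The auction draws
a market and a sample from a distribution under which profit
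extraction never fails. It then runs a hedged profit extractor, which
serves the market less as the highest bid grows and recovers the lost
revenue from the highest bidder. This improves on the factor $11$ of
\citet{HH12b} and on the later factors $7.5$ of \citet{DHH13} and
$6.51$ of \citet{CGL15}. The known lower bound is $2.42$.
\end{abstract}

A prior-free auction must earn good revenue on every valuation
profile, with no distribution to guide it. For digital goods this
problem is solved: the lower bound of about $2.42$ on the
approximation factor \citep{GHKSW06} is attained \citep{CGL14}. Under
general feasibility constraints the known factors are much larger, and
this paper narrows the gap.

We use the {\em envy-free benchmark} of \citet{HY11}. There are $n
\geq 2$ agents with values $v_1 \geq \cdots \geq v_n \geq 0$. Agents
are ranked by bid, and ties are broken by a fixed order on their
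identities. In a {\em downward-closed permutation environment} the
feasible sets are closed under taking subsets, and the agents are
assigned to roles in the set system uniformly at random. All we use
is that the set $\X$ of attainable vectors of service probabilities is
compact, convex, downward closed, and symmetric. Call a non-negative
vector $\x$ {\em sorted} if $x_1 \geq \cdots \geq x_n$, and put
$x_{n+1}=0$. \citet{HY11} show that the optimal envy-free revenue is
\[
 \EFO(\vals) = \max_{\text{sorted } \x \in \X} \EF(\x,\vals),
 \qquad \text{where} \qquad
 \EF(\x,\vals) = \sum\nolimits_k k\, v_k\, (x_k - x_{k+1}).
\]
The benchmark is $\EFO(\vals^{(2)})$ for $\vals^{(2)} =
(v_2,v_2,v_3,\ldots,v_n)$.

As in \citet{DHH13}, we identify an auction with its expected
allocations and payments.\footnote{Incentive compatibility thus means
  that truthful bidding maximizes an agent's expected utility whatever
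  the others bid. The expectation is over the auction's coins and the
  permutation. We do not claim incentive compatibility for each
  outcome of the coins, which \citet{CGL15} state for their auction.}
An allocation rule is {\em monotone} if each agent's allocation
$x_i(z)$ is non-decreasing in her bid $z$. By \citet{M81}, a monotone
rule is incentive compatible and individually rational with the
payments $v_i x_i(v_i) - \int_0^{v_i} x_i(z)\,dz$. We always charge
these payments. They are non-negative, and they are linear in the
allocation rule.

The best previous auctions for these environments descend from the
random sampling profit extraction auction of \citet{FGHK02}, a
$4$-approximation for digital goods. \citet{HH12b} sample with a
biased coin and apply the profit extractor of \citet{HH12a} to obtain
the factor $11$, and \citet{DHH13} refine this to $7.5$.
\citet{CGL15} obtain $6.51$ by placing the two highest agents in the
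market and mixing with the Vickrey auction. These auctions lose
revenue in two ways. Extraction fails unless the market dominates the
sample, so the sample must be kept small. Also, the probability spent
on the Vickrey auction is taken away from extraction. We remove the
failures by drawing only partitions for which dominance holds. We
reduce the second loss with an extractor that does the work of both
auctions for much less than their combined probability.

Two normalizations simplify the notation. First, we assume $n \geq
8$. Otherwise, add dummy agents that bid zero and replace $\X$ by the
convex hull of the coordinate permutations of $\X \times \{\mathbf
0\}$. The benchmark does not decrease, the dummies pay nothing, and
the allocation to the real agents stays in $\X$. Second, let $\one_k$
be the vector of $k$ ones followed by zeros. Unless $\X = \{\mathbf
0\}$, which is trivial, we rescale $\X$ so that
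\begin{equation}\label{e:norm}
 \max\{a : a \one_2 \in \X\} = 1.
\end{equation}
This multiplies allocations, payments, and the benchmark by a common
factor. Call a sorted vector {\em flat} if $x_1 = x_2$. Averaging
$x_1$ and $x_2$ does not change $\EF(\x,\vals^{(2)})$, so the
benchmark is attained by a flat vector.

A {\em partition} divides the agents into a market $M$ with $|M| \geq
2$ and a sample $S$. Let $s_1 \geq s_2 \geq \cdots$ be the bids in the
sample and let $r = \min(|S|,|M|-1)$. The {\em target} of the
partition is the profile
\[
 \evals = (s_1,s_1,s_2,\ldots,s_r,0,\ldots,0),
\]
which is all zeros if $S$ is empty. The partition is {\em valid} if,
for each $k \leq r$, the $k$th agent of the sample ranks below the
$(k+1)$st agent of the market. In a valid partition the two highest
agents are in the market, and the $k$th market agent bids at least
$\tilde v_k$. We use the profit extractor in the following form, and
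include its short proof.

\begin{lemma}[\citealp{HH12a}]\label{l:pe}
Fix a partition and a sorted vector $\x$ that depends only on the bids
in the sample. Consider the rule that allocates $x_k$ to the $k$th
market agent if the partition is valid, and otherwise rejects
everyone. This rule is monotone, and when the partition is valid its
revenue is at least $\EF(\x,\evals)$.
\end{lemma}

\begin{proof}
Sample agents are never served. When a market agent raises her bid,
validity is preserved and her rank in the market can only improve, so
the rule is monotone. Suppose the partition is valid. Consider the
$i$th market agent and any $k \geq i$. Her value is at least $\tilde
v_k$. If she bids below $\tilde v_k$, then either the partition is
invalid or she is not among the first $k$ market agents, so she
receives at most $x_{k+1}$. Hence she pays at least $\sum_{k \geq i}
\tilde v_k (x_k - x_{k+1})$. Summing over $i \leq |M|$ gives
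$\EF(\x,\evals)$, because $\tilde v_k = 0$ for $k > |M|$.
\end{proof}

This extractor earns little when the sample misses the high-valued
agents. In that case we would rather sell to the highest agent at the
second price. Fix the constants
\[
 u = 5/7 \qquad \text{and} \qquad K = 1.204 > u + e^{-u}.
\]
For a given target, $c \in [0,1]$, and $h \geq 0$, define
\begin{align*}
 L(c) &= \max\{\EF(\x,\evals) : \x \text{ is flat and }
          \x + (1-c)\one_2 \in \X\},\\
 G(h) &= \max_{c \in [0,1]} \big[ L(c) + (1-c)\,u\,h \big].
\end{align*}
Thus $G(v_2)$ is the best revenue from the target when any capacity
left for the top two agents can be sold for $u v_2$ per unit. We will
earn $G(v_2)$ with an allocation in $K\X$. The difficulty is that the
best $c$ depends on $v_2$, which market agents can influence.

The function $L$ is concave because $\X$ is convex, and non-decreasing
because $\X$ is downward closed. By \eqref{e:norm}, every $\x$ in the
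definition of $L(c)$ has $x_1 \leq c$. It follows that $L(0)=0$ and
that $L$ is continuous. Let $R = L(1)$ and suppose $R>0$. Make the
following choices, by any fixed rule that depends only on the target.
Choose $c_0 \in (0,1)$ with $L(c_0) = R/K$, a vector $\x^0$ attaining
$L(c_0)$, and a line $c \mapsto \mu R + \sigma c$ that lies above $L$
and touches it at $c_0$. Put $\gamma = 1 - K\mu$. Since $L(1) >
L(c_0)$, we have $\sigma > 0$. Evaluating the line at $0$, $c_0$, and
$1$ gives
\begin{equation}\label{e:line}
 0 \leq \mu < 1/K, \qquad 0 < \gamma \leq 1, \qquad
 \sigma \geq (1-\mu)R, \qquad
 K c_0 = \frac{\gamma R}{\sigma} \leq \frac{\gamma}{1-\mu}.
\end{equation}
For $z \geq h > 0$ define
\begin{align*}
 g(h) &= \min\big\{1,\; e^{(\sigma/h - u)/\gamma}\big\},\\
 \varphi(h) &= \mu + (1-\mu)\, g(h),\\
 \bar G(h) &= uh + \mu R + (1-\mu) R\, (1 - uh/\sigma)^+,\\
 a_h(z) &= \frac{\bar G(h) - R\varphi(h)}{h}
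           - R \int_h^z \frac{\varphi'(w)}{w}\,dw.
\end{align*}
The function $\varphi$ is continuous, piecewise smooth, and
non-increasing, with values in $[0,1]$.

\begin{definition}[Hedged Extractor]\label{d:hedge}
For a given partition, the {\em hedged extractor} works as follows.
Here $h_i$ is the highest bid among all agents other than $i$.
\begin{enumerate}
\item Reject the sample. If the partition is invalid, reject the
  market too and stop.
\item\label{s:zero} If $R = 0$, allocate $u$ to the highest ranked
  agent and stop.
\item\label{s:pe} If $i$ is the $k$th market agent, allocate
  $K\varphi(h_i)\, x^0_k$ to her.
\item\label{s:top} If $i$ is the highest ranked agent and bids $z$,
  allocate a further $a_{h_i}(z)$ to her.
\end{enumerate}
\end{definition}

When $R>0$ some sample bid is positive, so $h_i > 0$ in the last two
steps. Step~\ref{s:pe} withdraws service as the highest competing bid
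grows, and Step~\ref{s:top} makes up the revenue with prices at and
above that bid. This idea comes from the optimal three-bidder digital
good auction of \citet{HM05}. What we add is the choice of $\x^0$,
which lets a single allocation compete with every $c$ under an
arbitrary feasibility constraint.

\begin{lemma}\label{l:hedge}
For each partition the hedged extractor is monotone. When the
partition is valid, its revenue is at least $G(v_2)$ and its
allocation lies in $K\X$.
\end{lemma}

\begin{proof}
If $R=0$ then $G(v_2) = u v_2$, and Step~\ref{s:zero} is a Vickrey
auction scaled by $u \leq K$, so all three claims hold. Assume $R>0$.

{\em Monotonicity.} We first check that $\bar G(h) \geq R\varphi(h)$.
If $uh \leq \sigma$, then $g(h) = 1$ and the difference is $uh\,(1 -
(1-\mu)R/\sigma)$. Otherwise it is $uh - (1-\mu)R\,g(h)$. Both are
non-negative by \eqref{e:line}. Hence $a_h$ is non-negative and
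non-decreasing. A market agent $i$ affects neither the target nor
$h_i$. Raising her bid preserves validity, and keeps her first if she
was first. So Step~\ref{s:top} is monotone, and Step~\ref{s:pe} is
monotone by Lemma~\ref{l:pe}.

{\em Revenue.} Every $h_i$ is at most $v_1$. By Lemma~\ref{l:pe},
Step~\ref{s:pe} earns at least $\varphi(v_1) K L(c_0) =
R\varphi(v_1)$. The partition is valid for every bid with which agent
1 ranks first, so her payment for Step~\ref{s:top} is
\[
 v_2\, a_{v_2}(v_2) + \int_{v_2}^{v_1} z\, a_{v_2}'(z)\,dz
 = \bar G(v_2) - R\varphi(v_1).
\]
The total is at least $\bar G(v_2)$. Moreover,
\[
 G(h) \leq \max_{c \in [0,1]}
 \big[\min\{R,\; \mu R + \sigma c\} + (1-c)uh\big] = \bar G(h),
\]
since this maximum is attained at $c=0$ or at $c = (1-\mu)R/\sigma
\leq 1$.

{\em Feasibility.} We claim that for all $h>0$,
\begin{equation}\label{e:cap}
 K c_0\, \varphi(h) + a_h(\infty) \leq K.
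\end{equation}
Assume this for the moment. List the market agents first, in order of
rank, which is harmless because $\X$ is symmetric. We have $h_1 =
v_2$ and $h_i = v_1$ for $i \neq 1$. So the allocation is at most
$K\varphi(v_1)\x^0$, except that agent 1 receives in addition
\[
 K x^0_1 \big(\varphi(v_2) - \varphi(v_1)\big) + a_{v_2}(v_1)
 \;\leq\; K\big(1 - c_0\varphi(v_1)\big).
\]
The inequality uses $x^0_1 \leq c_0$ and \eqref{e:cap}. The
allocation is therefore dominated by
\[
 K\Big[\varphi(v_1)\big(\x^0 + (1-c_0)\one_2\big)
       + \big(1-\varphi(v_1)\big)\one_2\Big],
\]
which lies in $K\X$ by convexity.

To prove \eqref{e:cap}, substitute $\xi = 1/w$ to get
\[
 \int_h^\infty \frac{g(w)}{w^2}\,dw
 = \int_0^{1/h} \min\big\{1, e^{(\sigma\xi-u)/\gamma}\big\}\,d\xi
 = \frac{\gamma}{\sigma}\big(g(h) - e^{-u/\gamma}\big)
   + \Big(\frac1h - \frac u\sigma\Big)^+.
\]
Integration by parts and $Kc_0 = \gamma R/\sigma$ then give
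\[
 a_h(\infty) = \frac{\bar G(h)}{h}
   - R\int_h^\infty \frac{\varphi(w)}{w^2}\,dw
 = u - (1-\mu) K c_0 \big(g(h) - e^{-u/\gamma}\big).
\]
Write $\gamma = 1/(1+\rho)$ with $\rho \geq 0$, so that $\mu/(1-\mu) =
\rho/(K + (K-1)\rho)$. By \eqref{e:line}, the left side of
\eqref{e:cap} is
\[
 u + Kc_0\big(\mu + (1-\mu)e^{-u/\gamma}\big)
 \;\leq\; u + \frac{1}{1+\rho}
 \Big(\frac{\rho}{K+(K-1)\rho} + e^{-u(1+\rho)}\Big).
\]
This is at most $u + e^{-u} < K$ provided that $\rho/(K+(K-1)\rho)
\leq e^{-u}(1 + \rho - e^{-u\rho})$. Since $1 - e^{-w} \geq w
e^{-w/2}$ for $w \geq 0$, and $e^u < 2.05$, it is enough to show that
\begin{equation}\label{e:num}
 \big(K + (K-1)\rho\big)\big(1 + u e^{-u\rho/2}\big) \geq 2.05 .
\end{equation}
For $\rho \geq 4.5$ the first factor alone exceeds $2.12$. The second
factor is convex, so it lies above its tangents. On $[0,1]$ we use
the tangent at $0$, which is $1 + u - u^2\rho/2$. On $[1,4.5]$ we use
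the tangent at $2$, which is $1 + ue^{-u}(1 + u - u\rho/2)$. Each
gives a concave quadratic lower bound on the left side of
\eqref{e:num}, so only the endpoints need checking. The endpoint
values exceed $2.06$ and $2.054$ on the first interval, and $2.07$ and
$2.20$ on the second.
\end{proof}

We now choose the partition. Suppose each partition has a weight that
depends only on the size of its market. The bids decide which
partitions are valid, but not how many of each size are valid. The
total weight of the valid partitions is then a constant, and we may
divide by it without affecting incentives. Let $b = 2.02$. A
partition with $|M| = d+1$ has weight
\[
 \omega = \begin{cases}
   \big(b\,(2d-n+2) + 2\big)\, 2^{-(n-1)} & \text{if } 2d \geq n-1,\\
   4^{-d} & \text{if } d \geq 4 \text{ and } 2d < n-1,\\
   15/128 & \text{if } d = 2,\\
   0 & \text{if } d \in \{1,3\}.
 \end{cases}
\]
The cases are disjoint because $n \geq 8$.

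The weights are chosen so that the target accounts for enough of the
top $\ell$ agents, for every $\ell$. For a valid partition and $1
\leq j \leq n-1$, let $Z_j$ be the smaller of $d$ and the number of
sample agents among the top $j+1$ agents. Define
\[
 \kappa_{j+1} = \begin{cases}
   Z_j + 1 & \text{if } Z_j \geq 1,\\
   u & \text{if } Z_j = 0.
 \end{cases}
\]

\begin{lemma}\label{l:walk}
For every valuation profile, the valid partitions have total weight $W
= 2.80125$. Moreover, $\sum \omega\,\kappa_\ell \geq \ell$ for each
$\ell \in \{2,\ldots,n\}$, where the sum is over the valid partitions.
\end{lemma}

\begin{proof}
Following \citet{HH12b}, we view a partition as a walk. Start at
height $0$ and read the agents of ranks $2,\ldots,n$, stepping up for
a market agent and down for a sample agent. If $2d \geq n-1$, the
valid partitions correspond to the walks with $d$ up steps that are
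never negative. If $2d < n-1$, they correspond to the walks that
consist of a Dyck path of length $2d$ (a non-negative walk that ends
at $0$) followed only by down steps. Consider three kinds of
probability distribution on walks of $n-1$ steps.
\begin{itemize}
\item Under $P$, the walk steps down from height $H$ with probability
  $H/(2H+2)$, and up otherwise. This is the classical fair walk
  conditioned to stay non-negative \citep[see][]{P75}. The transition
  probabilities telescope, so a non-negative prefix of $j$ steps that
  ends at height $H$ has probability $(H+1)2^{-j}$.
\item Under $Q$, the walk is fair until it first reaches $-1$, and
  only steps down afterwards.
\item Under $D_d$, the walk is a uniformly random Dyck path of length
  $2d$ followed by down steps.
\end{itemize}
There are $1,1,2,5$ Dyck paths for $d = 0,1,2,3$. Comparing the
weight of each walk shows that the weights of the valid partitions
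form the measure
\[
 bP + 2Q - D_0 - \tfrac14 D_1 + \tfrac{7}{64} D_2 - \tfrac{5}{64} D_3.
\]
Its total mass is $b + 25/32 = W$. On all of these walks, $Z_j$ is
the number of down steps among the first $j$ steps that end at a
non-negative height.

Let $U_j$ be the weight of the event $Z_j = 0$. Then $U_1 = W$. The
term $-D_0$ cancels the walk that starts with a down step, so $U_j$ is
the weight of the walks that start with $j$ up steps. Hence
\begin{align*}
 U_2 &= \tfrac{3b+2}{4} + \tfrac{7}{64}\cdot\tfrac12
        - \tfrac{5}{64}\cdot\tfrac35 = 2.0228125,\\
 U_3 &= \tfrac{4b+2}{8} - \tfrac{5}{64}\cdot\tfrac15 = 1.244375,\\
 U_j &= \big(b(j+1)+2\big)2^{-j} \qquad \text{for } j \geq 4.
\end{align*}
For $j \leq 3$ we have $Z_j \leq 1$, so $\sum\omega\,\kappa_{j+1} = 2W
- \frac97 U_j$. For $j = 1,2,3$ this exceeds $2.0008$, $3.001$, and
$4.002$, respectively.

Now let $j \geq 4$. Let $\alpha_i = \binom{i}{\lfloor i/2 \rfloor}
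2^{-i}$, the probability that a fair walk stays non-negative for $i$
steps. Under $P$, the height $H$ after $i$ steps satisfies $\mathbf
E[1/(H+1)] = \alpha_i$, so the next step is down with probability
$(1-\alpha_i)/2$. Under $Q$, we count the down steps taken from
non-negative heights and discard the one that reaches $-1$. This
gives
\[
 \eta_j := \mathbf E_P[Z_j] = \tfrac12\sum_{i=0}^{j-1}(1-\alpha_i),
 \qquad
 \mathbf E_Q[Z_j] = \tfrac12\sum_{i=0}^{j-1}\alpha_i - (1-\alpha_j).
\]
Therefore $b\,\mathbf E_P[Z_j] + 2\,\mathbf E_Q[Z_j] = j - 2 + f_j$,
where $f_j = 2\alpha_j + \eta_j/50$. We have $Z_j = d$ under $D_d$
for $d \leq 2$, and $Z_j \leq 3$ under $D_3$. So
\begin{align*}
 \sum\omega\,\kappa_{j+1}
 &= \sum \omega\, Z_j + W - \tfrac27 U_j\\
 &\geq j - 2 + f_j - \tfrac14 + \tfrac{14}{64} - \tfrac{15}{64}
       + W - \tfrac27 U_j\\
 &= (j+1) + f_j - \tfrac27 U_j - 0.464375.
\end{align*}

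It remains to show that $f_j - \frac27 U_j \geq 0.465$. For $j =
4,\ldots,8$, the smaller quantity $2\alpha_j - \frac27 U_j$ exceeds
$0.53$, $0.49$, $0.55$, $0.50$, and $0.52$, respectively. For $j \geq
9$ we have $\frac27 U_j \leq \frac27 U_9 < 0.013$, so it suffices that
$f_j \geq 0.48$. Since $\alpha_{2k} = \alpha_{2k-1}$, we have $f_{2k}
\geq f_{2k-1}$. Also,
\[
 f_{2k+1} - f_{2k-1} = \frac{1-\alpha_{2k}}{50} - \frac{\alpha_{2k}}{k+1}
\]
is increasing in $k$. It is negative at $k=9$, where $\alpha_{18} =
0.18547\ldots$, and positive at $k=10$, where $\alpha_{20} =
0.17619\ldots$. So $f_j$ is smallest at $j = 19$. There $\alpha_{19}
> 0.176$ and $\eta_{19} > 6.47$, which gives $f_{19} > 0.48$.
\end{proof}

The auction combines these weights with the hedged extractor.

\begin{definition}[$\HSPE$]
The {\em hedged sampling profit extraction} auction works as follows.
\begin{enumerate}
\item Rank the agents by bid.
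\item Draw one of the valid partitions, each with probability
  $\omega/W$.
\item Compute the allocation of the hedged extractor for this
  partition, divide it by $K$, and serve the agents according to the
  resulting vector.
\item Charge the payments of that hedged extractor, divided by $K$.
\end{enumerate}
\end{definition}

\begin{lemma}[Incentive Compatibility]\label{l:ic}
$\HSPE$ is feasible, and it is incentive compatible and individually
rational in expectation.
\end{lemma}

\begin{proof}
The probabilities sum to one by Lemma~\ref{l:walk}, and the allocation
lies in $\X$ by Lemma~\ref{l:hedge}. The hedged extractor of an
invalid partition allocates nothing and charges nothing. So the
expected allocations and payments of $\HSPE$ are the sum, over {\em
  all} partitions, of those of the hedged extractors multiplied by
$\omega/(KW)$. These coefficients are non-negative and do not depend
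on the bids. Each hedged extractor is monotone by
Lemma~\ref{l:hedge}, so the sum is monotone and has the required
payments.
\end{proof}

The last step is to compare $G(v_2)$ with the benchmark.

\begin{lemma}\label{l:target}
For every flat $\x^* \in \X$ and every valid partition,
\[
 G(v_2) \geq \sum_{\ell=2}^n \kappa_\ell\, v_\ell\,
 (x^*_\ell - x^*_{\ell+1}).
\]
\end{lemma}

\begin{proof}
Let $\nu_\ell = x^*_\ell - x^*_{\ell+1}$, so that $\x^* = \sum_{\ell
  \geq 2} \nu_\ell \one_\ell$. Split $\{2,\ldots,n\}$ into the set
$I$ of ranks $\ell$ with $Z_{\ell-1} \geq 1$ and the set $J$ of the
remaining ranks. For $\ell \in I$, the number $\kappa_\ell$ is an
integer between $2$ and $\ell$, and $\tilde v_{\kappa_\ell} =
s_{Z_{\ell-1}} \geq v_\ell$. Put
\[
 \x = \sum_{\ell \in I} \nu_\ell \one_{\kappa_\ell}
 \qquad \text{and} \qquad
 c = 1 - \sum_{\ell \in J} \nu_\ell .
\]
The vector $\x$ is flat, and $c \in [0,1]$ because $x^*_2 \leq 1$ by
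\eqref{e:norm}. The vector $\x + (1-c)\one_2$ is dominated by $\x^*$,
so it lies in $\X$. Therefore
\[
 G(v_2) \geq \EF(\x,\evals) + (1-c)\,u\,v_2
 = \sum_{\ell \in I} \nu_\ell\, \kappa_\ell\, \tilde v_{\kappa_\ell}
   + \sum_{\ell \in J} \nu_\ell\, u\, v_2
 \geq \sum_{\ell=2}^n \nu_\ell\, \kappa_\ell\, v_\ell. \qedhere
\]
\end{proof}

\begin{theorem}
In every downward-closed permutation environment with $n \geq 2$
agents, $\HSPE$ is incentive compatible in expectation. On every
valuation profile $\vals$, its expected revenue is at least
$\EFO(\vals^{(2)})/3.373$.
\end{theorem}

\begin{proof}
Incentive compatibility is Lemma~\ref{l:ic}. Let $\x^* \in \X$ be a
flat vector that attains $\EFO(\vals^{(2)})$. By
Lemmas~\ref{l:hedge}, \ref{l:target}, and~\ref{l:walk}, the expected
revenue is at least
\[
 \frac{1}{KW} \sum_{\ell=2}^n \Big(\sum \omega\,\kappa_\ell\Big)
   v_\ell\,(x^*_\ell - x^*_{\ell+1})
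 \;\geq\; \frac{1}{KW} \sum_{\ell=2}^n \ell\,
   v_\ell\,(x^*_\ell - x^*_{\ell+1})
 \;=\; \frac{\EFO(\vals^{(2)})}{KW},
\]
where the inner sum is over the valid partitions. Finally, $KW =
1.204 \cdot 2.80125 < 3.373$.
\end{proof}

\end{document}
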